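\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}
\usepackage[comma]{natbib}

\newtheorem{prop}{Proposition}[section]
\begin{document}

\title{A short proof of the consistency of the Narain-Horvitz-Thompson estimator under martingale sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many sampling algorithms turn the inclusion probabilities into a sample by a martingale which moves a few units at a time. \citet{cha:2014} proved that the Narain-Horvitz-Thompson estimator is then consistent in mean square, by bounding the contribution of each step and counting the steps. We give a proof which needs neither estimate. One application of the Cauchy-Schwarz inequality shows that if no step moves more than $c$ units, the variance is at most $c$ times that of Poisson sampling. Consistency follows with no condition on the expected number of steps, and with a second moment in place of a bounded variable. For the fast cube method with $q$ balancing variables the factor is $q+1$, and it cannot be lowered.
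\end{abstract}

\section{Introduction} \label{sec:1}

The total $t_y=\sum_{k \in U} y_k$ of a variable over a population $U$ of size $N$ is commonly estimated from a sample of expected size $n$ by the estimator $\hat{t}_{y\pi}$ of \citet{nar:1951} and \citet{hor:tho:1952}. Its mean square consistency, in the form
\begin{equation} \label{cons}
  E\left\{N^{-1}(\hat{t}_{y\pi}-t_y)\right\}^2 = O(n^{-1}),
\end{equation}
may be deduced from bounds on the second-order inclusion probabilities, as in \citet{car:2010}. Such bounds are hard to obtain for designs defined by an algorithm, like the cube method \citep{dev:til:2004}. \citet[Propositions 4.1 and 4.2]{cha:2014} established (\ref{cons}) for martingale algorithms in which each step affects a bounded number of units, and hence for the fast cube procedure of \citet{cha:til:2006}. His argument, the only one we know for the general statement, splits the covariance matrix of the sample indicators over the steps, bounds each term of the resulting sum by its largest possible value, and counts the terms. It therefore calls for a bounded variable and for $O(N)$ steps on average.

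This note replaces that computation with one observation: a quadratic form which is non-positive at every step of a martingale is non-positive, on average, at the sum of the steps. We recover both propositions under weaker assumptions and with the best constant. The idea has close precedents in randomized rounding. \citet[Section 4.1]{ban:2019} proves Bernstein-type inequalities for a walk with small steps whose covariance matrices are dominated by a multiple of their diagonals, by following a linear statistic corrected with a multiple of its Poisson variance. Our argument is a second-moment counterpart of his. For roundings by exchanges between two coordinates, \citet[equations (5.32)-(5.33)]{erc:2026} obtains the variance bound with the factor $2$ by summing the covariance matrices of the steps and using the two-term Cauchy-Schwarz inequality. No result of these papers is used below.

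\section{Finite population setting} \label{sec:2}

Limits are taken along a sequence of growing populations, as in \citet{isa:ful:1982}, and the index of the sequence is omitted. The sample is drawn without replacement. Let $I=(I_k)_{k \in U}$ be the vector of its membership indicators, and let $\pi=E(I)$, with $\pi_k>0$ for all $k$. Put $n=\sum_{k \in U} \pi_k$, $\pi_{kl}=E(I_kI_l)$ and $\check{y}_k=y_k/\pi_k$. The estimator $\hat{t}_{y\pi}=\sum_{k \in U} \check{y}_k I_k$ is unbiased, so that the left-hand side of (\ref{cons}) equals $N^{-2}V(\hat{t}_{y\pi})$, where
\begin{equation} \label{var}
  V(\hat{t}_{y\pi}) = E\Big[\Big\{\sum_{k \in U} \check{y}_k (I_k-\pi_k)\Big\}^2\Big].
\end{equation}
The diagonal terms of this square contribute
\begin{equation} \label{var:po}
  V_{po} = E\Big[\sum_{k \in U} \check{y}_k^2 (I_k-\pi_k)^2\Big] = \sum_{k \in U} \check{y}_k^2\, \pi_k(1-\pi_k)
\end{equation}
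whatever the design. This is the variance under Poisson sampling, for which the $I_k$ are independent.

\section{Conditions for mean-square consistency} \label{sec:3}

\citet{cha:2014} works with the following assumptions, in which $\lambda_1$ and $C_1$ are positive constants.
\begin{itemize}
  \item[] H1. The ratio $n/N$ has a limit in $]0,1[$.
  \item[] H2. For all $k \in U$, $\pi_k \geq \lambda_1$.
  \item[] H3. $N^{-1}\sum_{k \in U} y_k^2 \leq C_1$.
  \item[] H3b. $\max_{k \in U}|y_k|=O(1)$.
\end{itemize}
We shall only need (H3), which follows from (H3b), together with
\begin{itemize}
  \item[] H2b. For all $k \in U$, $\pi_k \geq \lambda_1 n/N$.
\end{itemize}
This follows from (H2) because $n \leq N$, and it allows the sampling fraction to vanish. Under (H2b) and (H3),
\begin{equation} \label{po:bound}
  V_{po} \leq \sum_{k \in U} \frac{y_k^2}{\pi_k} \leq \frac{C_1}{\lambda_1}\,\frac{N^2}{n}.
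\end{equation}

Inequality (\ref{po:bound}) is all that Section \ref{sec:4} requires. For completeness, we check that it also yields the criteria of \citet[Section 3]{cha:2014}, which do not involve an algorithm. Suppose first that
\begin{equation} \label{pair}
  \pi_{kl}-\pi_k\pi_l \leq \frac{a}{n}\,\pi_k\pi_l \quad \textrm{for all } k \neq l,
\end{equation}
with a constant $a \geq 0$. Adding the variance for $|y|$ to that for $y$ makes the weight of each covariance non-negative, so that
\begin{align*}
  V(\hat{t}_{y\pi}) & \leq 2V_{po}+\sum_{k \neq l}\left(\check{y}_k\check{y}_l+|\check{y}_k\check{y}_l|\right)(\pi_{kl}-\pi_k\pi_l) \\
  & \leq 2V_{po}+\frac{2a}{n}\Big(\sum_{k \in U}|y_k|\Big)^2 \leq 2V_{po}+2aC_1\frac{N^2}{n}.
\end{align*}
Suppose next that $V(\hat{t}_{y\pi})$ is at most the variance under multinomial sampling. The latter equals $\sum_{k \in U} y_k^2/\pi_k-t_y^2/n$, and (\ref{po:bound}) applies directly.

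\begin{prop} \label{prop:design}
Let (H2b) and (H3) hold. If the design satisfies (\ref{pair}), or is at least as accurate as multinomial sampling, then (\ref{cons}) holds.
\end{prop}

This contains Propositions 3.2 and 3.3 of \citet{cha:2014}, the first without its restriction to non-negative $y$. It also contains the criterion of \citet{car:2010}, since $\max_{k \neq l}|\pi_{kl}-\pi_k\pi_l|=O(n^{-1})$ implies (\ref{pair}) under (H2).

\section{Consistency under a martingale sampling algorithm} \label{sec:4}

A martingale sampling algorithm is a martingale $\{\pi(i)\}_{i \geq 0}$ with values in $[0,1]^N$, which starts at $\pi(0)=\pi$ and is equal to $I$ from an almost surely finite time $T$ onwards. Its steps $\delta(i)=\pi(i+1)-\pi(i)$ satisfy $E\{\delta(i) \mid \pi(i)\}=0$. Let $c$ be a non-random number such that, almost surely, no step has more than $c$ non-zero coordinates.

Consider the quadratic form
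\[
  Q(w) = \Big(\sum_{k \in U} \check{y}_k w_k\Big)^2 - c \sum_{k \in U} (\check{y}_k w_k)^2 .
\]
By the Cauchy-Schwarz inequality, the square of a sum with at most $c$ non-zero terms is at most $c$ times the sum of their squares. Hence $Q\{\delta(i)\} \leq 0$. Now expand $Q$ at $\{\pi(i)-\pi\}+\delta(i)$. Given $\pi(i)$, the cross term is linear in $\delta(i)$ and has mean zero, so that
\begin{equation} \label{step}
  E\,Q\{\pi(i+1)-\pi\} = E\,Q\{\pi(i)-\pi\}+E\,Q\{\delta(i)\} \leq E\,Q\{\pi(i)-\pi\}.
\end{equation}
This non-increasing sequence starts at $Q(0)=0$. By bounded convergence its limit is $E\,Q(I-\pi)$, which is $V(\hat{t}_{y\pi})-c\,V_{po}$ by (\ref{var}) and (\ref{var:po}). Together with (\ref{po:bound}), this proves the main result.

\begin{prop} \label{prop:mart}
Let the sample be drawn by a martingale sampling algorithm in which no step affects more than $c$ units. Then, for every variable $y$,
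\begin{equation} \label{main}
  V(\hat{t}_{y\pi}) \leq c\,V_{po}.
\end{equation}
If moreover (H2b) and (H3) hold, then
\[
  E\left\{N^{-1}(\hat{t}_{y\pi}-t_y)\right\}^2 \leq \frac{C_1}{\lambda_1}\,\frac{c}{n}.
\]
In particular, (\ref{cons}) holds when $c=O(1)$.
\end{prop}

Proposition 4.1 of \citet{cha:2014} states (\ref{cons}) under (H1), (H2), (H3b), $c=O(1)$ and $E(T)=O(N)$, and is therefore a special case. It is derived there from the bound
\[
  V(\hat{t}_{y\pi}) \leq \left(\frac{\max_{k \in U}|y_k|}{\min_{k \in U}\pi_k}\right)^2 c^2\,E(T),
\]
in which each step is charged its largest possible cost. In (\ref{step}) only the sign of $Q\{\delta(i)\}$ matters, and this is why neither $\max_{k \in U}|y_k|$ nor $E(T)$ has to be controlled.

We turn to the fast cube procedure of \citet{cha:til:2006}, given as Algorithm 1 in \citet{cha:2014}. Each unit carries a vector $x_k$ of $q$ balancing variables, and is undecided at time $i$ if $0<\pi_k(i)<1$. The following two operations are repeated as long as some unit is undecided.
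\begin{enumerate}
  \item Choose, possibly at random, a vector $u \neq 0$ supported on the first $q+1$ undecided units (on those that remain, if there are fewer) such that $\sum_{k \in U} u_k x_k/\pi_k=0$. If there is none, drop balancing variables until there is one.
  \item Let $\alpha,\beta>0$ be the largest numbers for which $\pi(i)+\alpha u$ and $\pi(i)-\beta u$ lie in $[0,1]^N$. Move to the first point with probability $\beta/(\alpha+\beta)$, and to the second otherwise.
\end{enumerate}
The procedure stops, since each move decides a unit. Given the past and $u$, the mean of a step is $(\beta\alpha-\alpha\beta)u/(\alpha+\beta)=0$. Proposition \ref{prop:mart} thus applies with $c=q+1$.

\begin{prop} \label{prop:cube}
Under the fast cube procedure, $V(\hat{t}_{y\pi}) \leq (q+1)V_{po}$ for every variable $y$. If (H2b) and (H3) hold, then (\ref{cons}) holds when $q=O(1)$, and its left-hand side tends to zero when $q=o(n)$.
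\end{prop}

This contains Proposition 4.2 of \citet{cha:2014}, which assumes (H1), (H2), (H3b) and $q=O(1)$.

Neither the factor $q+1$ nor the conditions on $q$ can be improved in general. Take $\pi_k=1/2$ and $y_k=1$, and let $U$ consist of an even number of blocks of $q+1$ consecutive units. In each block, let the vectors $x_k$ be $e_1,\ldots,e_q$ and $-(e_1+\cdots+e_q)$, where $e_1,\ldots,e_q$ is a basis of $\mathbb{R}^q$. The vector $u$ must then be constant on the current block, so that whole blocks are selected independently with probability $1/2$. Therefore $V_{po}=N$ and $V(\hat{t}_{y\pi})=(q+1)N$, and the left-hand side of (\ref{cons}) equals $(q+1)/(2n)$.

\citet{cha:2014} points out that his result does not cover the general cube method, in which a step may affect all the undecided units. If any direction respecting the constraints is allowed, consistency can indeed fail, even with $q=1$. Take $N$ even, $x_k=\pi_k=1/2$ and $y_k=u_k=(-1)^k$. A single step selects either the even units or the odd units, and $N^{-1}|\hat{t}_{y\pi}-t_y|=1$ in both cases.

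\begin{thebibliography}{}

\bibitem[Bansal(2019)]{ban:2019}
Bansal, N. (2019).
\newblock On a generalization of iterated and randomized rounding.
\newblock In {\em Proceedings of the 51st ACM Symposium on Theory of Computing}. arXiv:1811.01597.

\bibitem[Cardot et~al.(2010)]{car:2010}
Cardot, H., Chaouch, M., Goga, C., and Labru{\`e}re, C. (2010).
\newblock Properties of design-based functional principal components analysis.
\newblock {\em Journal of Statistical Planning and Inference}, 140(1):75--91.

\bibitem[Chauvet(2014)]{cha:2014}
Chauvet, G. (2014).
\newblock A note on the consistency of the Narain-Horvitz-Thompson estimator.
\newblock arXiv:1412.2887.

\bibitem[Chauvet and Till{\'e}(2006)]{cha:til:2006}
Chauvet, G. and Till{\'e}, Y. (2006).
\newblock A fast algorithm for balanced sampling.
\newblock {\em Computational Statistics}, 21(1):53--62.

\bibitem[Deville and Till{\'e}(2004)]{dev:til:2004}
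Deville, J.-C. and Till{\'e}, Y. (2004).
\newblock Efficient balanced sampling: the cube method.
\newblock {\em Biometrika}, 91(4):893--912.

\bibitem[Ercan(2026)]{erc:2026}
Ercan, E. (2026).
\newblock Vector balancing in convex order.
\newblock arXiv:2609.38228.

\bibitem[Horvitz and Thompson(1952)]{hor:tho:1952}
Horvitz, D. and Thompson, D. (1952).
\newblock A generalization of sampling without replacement from a finite universe.
\newblock {\em Journal of the American Statistical Association}, 47(260):663--685.

\bibitem[Isaki and Fuller(1982)]{isa:ful:1982}
Isaki, C. and Fuller, W. (1982).
\newblock Survey design under the regression superpopulation model.
\newblock {\em Journal of the American Statistical Association}, 77(377):89--96.

\bibitem[Narain(1951)]{nar:1951}
Narain, R. (1951).
\newblock On sampling without replacement with varying probabilities.
\newblock {\em Journal of the Indian Society of Agricultural Statistics}, 3:169--175.

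\end{thebibliography}

\end{document}
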